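# Minimax Optimal Estimation of Ground Truth When Workers' Abilities Depend on the Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Dawid-Skene estimator assumes that a worker is equally reliable on all items of a class. We remove this assumption. Suppose that each class contains up to $J$ unobserved types of items, each with its own answer probabilities for the $n$ workers. Types within a class need not be separated or even identifiable. We prove that maximum likelihood still attains the exact exponent of the Bayes error from $m\gtrsim n\log n$ unlabeled items. We then determine how closely the Bayes error itself can be approached. The minimax ratio of the risk to the Bayes error is $\exp\{\Theta((n^{2J-1}/m)^{1/(4J-3)})\}$ for $m$ between $n$ and $n^{2J-1}$, up to logarithmic factors in these endpoints, and it tends to one for larger $m$. The lower bound holds even if every training item comes with its true label. Finally, we allow unlimited heterogeneity and assume only that the average worker favors the truth by a margin $\gamma$. The optimal price of having no labels is then a factor of order $1/\gamma$ over the Bayes error with one answer hidden.

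## 1 Introduction

Large labeled data sets are often produced by asking several unreliable workers about each item and combining their answers. The standard way to combine them is due to Dawid and Skene [5]. It gives each worker one confusion matrix, fits these matrices by maximum likelihood, and applies Bayes's rule. For the one-coin model, Gao and Zhou [9] proved that a projected EM version of this method has exponentially small error. Gao, Lu and Zhou [8] later found the exact exponent.

These guarantees require all items of a class to be alike. In practice, a worker may be an expert on one subject, a spammer on another, and systematically wrong on a third. Using an example due to Nihar Shah, Gao and Zhou [9, Section 4.2] showed that two types of items suffice to destroy the exponential rate. They suggested enlarging the model with more latent variables, and left open whether this has any theoretical guarantee.

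The obstacle is that an exponentially small error is determined by answer patterns that never occur in a sample of polynomial size. The usual analysis reaches these patterns by estimating the parameters accurately. With latent types, the parameters may not be identifiable.

We show that the types do not have to be identified. In a model with $K$ classes and up to $J$ types per class, with adversarial workers allowed, maximum likelihood attains the exact Bayes exponent. Our main result goes beyond the exponent. It finds the minimax rate of the ratio between the risk and the Bayes error, and shows that this ratio approaches one at about $m=n^{2J-1}$ items. Thus each additional type costs a factor $n^2$ in the number of items. This remains true when gold labels are available.

Since any bound on the number of types may be wrong, we also study crowds with no such bound. A criterion based on held-out answers then recovers the Bayes exponent from sufficiently many items, and we show that its prefactor has the optimal order.

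Section 2 describes the model and the estimators, and Section 3 gives the upper and lower bounds. Section 4 makes the comparison with voting and treats unlimited heterogeneity. Section 5 discusses earlier work and computation. The proofs are in the appendices.

## 2 Background and Problem Setup

### 2.1 Probabilistic Model and MLE

There are $n\ge2$ workers and $K\ge2$ classes. An item has a true label $y\in[K]$ and a *profile* $\pi=(\pi_1,\dots,\pi_n)$, where $\pi_i(a)$ is the probability that worker $i$ answers $a$. Given $(y,\pi)$, the answers $X\in[K]^n$ have law $P_\pi(x)=\prod_i\pi_i(x_i)$.

A *crowd* $H$ is a distribution of $(y,\pi)$. We observe only the answers $X^{(1)},\dots,X^{(m)}$ to $m$ independent items. If $H$ has finitely many *types* $(y_t,\pi^t)$ with weights $w_t$, put

$$f_a(x)=\sum_{t:\,y_t=a}w_tP_{\pi^t}(x),\qquad q(x)=\sum_{a\in[K]}f_a(x).$$

The error of a rule $\psi:[K]^n\to[K]$ and the Bayes error are

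$$R_H(\psi)=\mathbb P\{\psi(X)\ne y\},\qquad R^*_H=\sum_x\Big(q(x)-\max_af_a(x)\Big).$$

We measure a learned rule $\hat\psi$ by $\mathbb ER_H(\hat\psi)$. To label the observed items, apply to each one the rule learned from the others. The expected fraction of mistakes is then this risk with $m-1$ in place of $m$.

Let $\Theta_a$ be a known set of admissible profiles for class $a$, all of whose entries are at least $\lambda>0$. The parameter space $\mathcal H$ consists of the crowds that have between one and $J$ types per class, with $w_t\ge\omega$ and $\pi^t\in\Theta_{y_t}$. The case $J=1$ is the Dawid-Skene model with general confusion matrices.

Without labels, the sets $\Theta_a$ must tell the classes apart. Define

$$N=2JK,\qquad M_0=0,\qquad M_{k+1}=N^2M_k+N,\qquad s_0=M_{N^2}+1,$$

and $\delta_i(\pi,\pi')=\max_a|\pi_i(a)-\pi'_i(a)|$. We assume that, for a constant $\sigma\in(0,1]$,

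$$\min_{|S|\le3s_0}\ \sum_{i\notin S}\delta_i(\pi,\pi')^2\ge\sigma^2\qquad\text{for all }\pi\in\Theta_a,\ \pi'\in\Theta_b,\ a\ne b.\tag{1}$$

Here are two choices of $\Theta_a$ that satisfy (1).

* *The average worker is slightly better than random.* Require $\sum_i(\pi_i(a)-\pi_i(b))\ge2\sigma\sqrt n$ for all $b\ne a$. Then $\sum_i\delta_i\ge2\sigma\sqrt n$, and (1) follows from the Cauchy-Schwarz inequality once $\sigma\sqrt n\ge3s_0$. Many workers may be adversarial, and majority voting may be barely better than guessing.
* *There are some experts among any number of spammers.* Require $\pi_i(a)\ge\pi_i(b)$ for all $i$, and $\sum_i(\pi_i(a)-\pi_i(b))^2\ge12s_0+4$, for all $b\neq a$. Then $2\delta_i\ge\pi_i(a)-\pi_i(b)$, so (1) holds with $\sigma=1$.

No separation is assumed within a class. For example, two types that differ in only one worker cannot be distinguished from a single type.

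An *MLE* is any $\hat H\in\mathcal H$ whose log-likelihood $\sum_j\log\hat q(X^{(j)})$ is within $n$ of the supremum over $\mathcal H$. Its rule is $\hat\psi(x)=\arg\max_a\hat f_a(x)$.

### 2.2 Refitted Estimator

The MLE estimates order $n$ parameters, but only a few combinations of them affect the label of a given pattern $x$. Our second estimator refits those combinations.

An *interval* is a set of consecutive workers. Suppose that each interval $I$ has a nonempty family $\Phi_I$ of complex functions of $X_I$, bounded by one. Let $\Phi^*$ be the set of products

$$\mathbb I\{X_S=z\}\,\phi_1\cdots\phi_k,\qquad|S|\le s_0,\quad z\in[K]^S,\quad 0\le k\le N,\quad\phi_l\in\textstyle\bigcup_I\Phi_I.\tag{2}$$

Compute an MLE $\hat H$ from the first half of the items. Given $x$, let $\Phi_I$ consist of the functions

$$\operatorname{sign}\big(P_\mu(X_I)-P_{\mu'}(X_I)\big),\qquad\exp\Big(\frac{\mathbf i\lambda}{2\sqrt n}\sum_{i\in I}\frac{\mathbb I\{X_i=x_i\}}{\mu_i(x_i)}\Big),\tag{3}$$

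where $\mu,\mu'$ range over the profiles of $\hat H$ and $\mathbf i=\sqrt{-1}$. For a small constant $\eta_0$, put

$$\mathcal H_0=\{H'\in\mathcal H:\|q'-\hat q\|_1\le\eta_0\}.$$

Choose $H_x\in\mathcal H_0$ to minimize $\max_{\phi\in\Phi^*}|\mathbb E_{q'}\phi-\hat{\mathbb E}\phi|$ to within $1/m$, where $\hat{\mathbb E}$ averages over the second half of the items. The *refitted estimator* $\tilde\psi(x)$ is the Bayes decision of $H_x$ at $x$.

## 3 Main Results

In this section and its proofs, $\varepsilon\in(0,1)$ is fixed. The constants $C,c>0$ depend only on $J,K,\lambda,\omega,\sigma,\varepsilon$.

### 3.1 Critical Quantities

The collective wisdom of a crowd is its Bayes exponent

$$\Lambda_H=\log(e/R_H^*).$$

Since $R^*_H\ge\omega\lambda^n$, we have $\Lambda_H\le Cn$. The cost of not knowing the crowd is the minimax ratio $\mathcal M$, and its rate is governed by a quantity $U$:

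$$\mathcal M=\inf_{\hat\psi}\sup_{H\in\mathcal H}\frac{\mathbb ER_H(\hat\psi)}{R_H^*},\qquad U=\Big(\frac{n^{2J-1}}m\Big)^{1/(4J-3)}.$$

Attaining the exact exponent only requires a ratio $e^{o(\Lambda_H)}$, so $\mathcal M$ is a much finer criterion.

### 3.2 Error Bounds

We first show that closeness of two answer distributions gives multiplicative control of every class at every pattern, however rare.

**Proposition 3.1.** *If $H,H'\in\mathcal H$ and $\|q-q'\|_1\le c$, then*

$$\max_{a,x}\Big|\log\frac{f_a(x)}{f'_a(x)}\Big|\le\varepsilon+C\sqrt n\,\|q-q'\|_1^{1/(2J-1)}.$$

**Theorem 3.1 (MLE).** *If $m\ge Cn\log n$, then for every $H\in\mathcal H$,*

$$\mathbb ER_H(\hat\psi)\le R_H^*\exp\Big(\varepsilon+C\sqrt{\Lambda_H}\Big(\frac{n\log m}m\Big)^{1/(4J-2)}\Big).$$

**Theorem 3.2 (Refitted Estimator).** *There is a constant $\eta_0>0$ such that, if $m\ge Cn\log n$, then for every $H\in\mathcal H$,*

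$$\mathbb ER_H(\tilde\psi)\le R_H^*\exp\Big(\varepsilon+CU+C\sqrt n\Big(\frac{\log n}m\Big)^{1/(4J-2)}\Big).$$

1. *Remark on the exponent.* Theorem 3.1 gives $\mathbb ER_H(\hat\psi)\le\exp(-\Lambda_H+C\sqrt{\Lambda_H})$. The MLE therefore has the exact Bayes exponent whenever $\Lambda_H\to\infty$, however slowly.
2. *Remark on the risk.* Both bounds hold in expectation. There is no additive failure probability that could dominate an exponentially small Bayes error.
3. *Remark on the number of items.* For $J=1$, the refitted estimator is within a factor $e^{2\varepsilon}$ of the Bayes error once $m\ge Cn\log n$. In comparison, [9] assumes $m\ge n^2\log m$ and obtains the exponent up to a constant factor.

### 3.3 Lower Bounds

**Theorem 3.3.** *Let $K=2$, $\lambda\le1/5$ and $\omega\le2^{1-2J}$. Suppose that each $\Theta_a$ contains the profiles in which all workers have a common accuracy in $[3/4,4/5]$. If $m\ge n\ge C$, then every estimator satisfies*

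$$\sup_{H\in\mathcal H}\frac{\mathbb ER_H(\hat\psi)}{R^*_H}\ge c\,e^{cU}.$$

*This holds even if the estimator is given the true labels of all $m$ items.*

Both choices of $\Theta_a$ in Section 2.1 contain these profiles for large $n$. The last term in Theorem 3.2 equals $CU^{1-\alpha}(\log n)^\alpha$ with $\alpha=1/(4J-2)$, so it is at most $CU$ when $U\ge\log n$. Since $\varepsilon$ is arbitrary, the two theorems give the following conclusion.

**Corollary 3.1 (Minimax Rate).** *In the setting of Theorem 3.3, let $n\to\infty$.*

* *If $Cn\log n\le m\le n^{2J-1}/(\log n)^{4J-3}$, then $\log\mathcal M\asymp(n^{2J-1}/m)^{1/(4J-3)}$.*
* *If $n\le m\ll n^{2J-1}$, then $\mathcal M\to\infty$.*
* *If $m\gg n^{2J-1}\log n$, then $\mathcal M\to1$.*

## 4 Comparison with Majority Voting

### 4.1 Well-Specified Model: No Weighted Vote Is Consistent

Let $K=2$ and divide the workers into three equal groups. There are three equally likely subjects, independent of the uniform label. On subject $t$, the workers of group $t$ have accuracy $3/4+\sigma/\sqrt n$, and the others have accuracy $3/8+\sigma/\sqrt n$. This crowd is covered by the first choice of $\Theta_a$, with $J=3$. Code the answers as $\pm1$.

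**Theorem 4.1.** *If $\sigma$ is a small absolute constant and $n$ is large, then $R_H^*\le e^{-cn}$, while every rule $\operatorname{sign}(b_0+\sum_ib_ix_i)$ has error at least $c$.*

Majority voting and every fitted Dawid-Skene rule have this form, so they are inconsistent. The estimators of Section 3 have exponentially small error.

### 4.2 Misspecified Model: The Bayes Exponent Is Still Attainable

Now let $H$ be any distribution of $(y,\pi)$. We drop $J$, $\lambda$, $\omega$ and (1), and assume only that almost surely

$$\frac1n\sum_i\big(\pi_i(y)-\pi_i(a)\big)\ge\gamma>0\qquad\text{for all }a\ne y.\tag{4}$$

The margin $\gamma$ may be far below the scale $n^{-1/2}$ at which majority voting becomes useful.

Write $x_{-i}$ for $x$ with its $i$-th entry replaced by a blank, and let rules act on such patterns too. Put

$$R^-_H(\psi)=\frac1n\sum_i\mathbb P\{\psi(X_{-i})\ne y\},$$

and let $R_H^{*-}$ be its minimum over all rules. Given a finite class $\Psi$ of rules, let $\check\psi\in\Psi$ minimize $\sum_j\ell(\psi,X^{(j)})$, where

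$$\ell(\psi,x)=\frac1n\sum_i\Big(\mathbb I\{\psi(x_{-i})\ne x_i\}+2\,\mathbb I\{\psi(x_{-i})\ne\psi(x)\}\Big).$$

The first term asks the rule to predict a hidden answer. The second prevents it from tailoring its decision to the hidden worker.

**Theorem 4.2.** *Under (4), for all $n$, $m$ and $K$,*

$$\mathbb ER_H(\check\psi)\le\frac8\gamma\min_{\psi\in\Psi}\big(R_H(\psi)+R^-_H(\psi)\big)+\frac{36\log|\Psi|}{\gamma^2m}.$$

Taking $\Psi$ to be all rules gives $\limsup_m\mathbb ER_H(\check\psi)\le16R_H^{*-}/\gamma$. If all answer probabilities are at least $\lambda$, filling the blank with a fixed class shows that $R^{*-}_H\le R^*_H/\lambda$. With enough items, the Bayes exponent is thus attained whenever $\log(1/(\lambda\gamma))=o(\Lambda_H)$. The factor $1/\gamma$ in Theorem 4.2 cannot be improved.

**Theorem 4.3.** *Let $K=2$, $\gamma\le1/20$ and $n\ge1/\gamma$. If an estimator that uses no labels satisfies $\limsup_m\mathbb ER_H(\hat\psi)\le A\,R_H^{*-}$ for every $H$ obeying (4), then $A\ge1/(4\gamma)$.*

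## 5 Discussion

### 5.1 Related Work and Future Directions

For a single type, [9] was extended to general confusion matrices in [19] and to the exact exponent in [8]. Shah, Balakrishnan and Wainwright [14] allow item-dependent abilities under a common ordering of the workers. Kim, Lee and Chung [11] obtain the optimal order of the number of queries in a specialization model with well-separated worker clusters. The closest work is that of Mandal et al. [13], who treat two types satisfying separation conditions by clustering the items first. These results do not cover unidentifiable types or give the ratio to the Bayes error.

Several of our tools come from the theory of mixtures. Splitting coordinates into independent blocks is the basis of the identifiability results in [1]. Polynomials that vanish on unwanted atoms, moment matching, and the parameter rate $m^{-1/(4J-2)}$ appear in [10, 17], with a high-dimensional Gaussian version in [6]. Mixtures of product distributions are learned in total variation without separation in [7, 4]. Our refitting step follows the minimum distance idea of [18]. The new step is Lemma A.3, which matches two possibly unidentifiable mixtures outside a bounded set of workers, with constants free of $n$.

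The criterion in Section 4.2 combines held-out prediction [3, 2] with consistency regularization [16]. Unlike [16], it assumes no expansion property of the class distributions.

Some questions remain. A factor $\log n$ separates our bounds at the threshold $n^{2J-1}$. The constants in Section 3 grow very quickly with $J$, and $\omega$ is held fixed. Growing $J$ and vanishing type frequencies, such as the one in Shah's example, are covered only by Theorem 4.2.

### 5.2 Computation

We do not prove that EM reaches the maximum. However, the proof of Theorem 3.1 only needs a member of $\mathcal H$ whose log-likelihood is at least that of the true crowd minus $n$. For the first choice of $\Theta_a$, such a member can be found in polynomial time.

We use the following result of Feldman, O'Donnell and Servedio [7]. Fix the number of components and the alphabet of a mixture of product distributions. With $\mathrm{poly}(n/\zeta)\log(1/\delta)$ samples and time, one can compute a list of candidates with the following property. With probability $1-\delta$, some candidate has all weights, and all coordinate probabilities of the components of weight at least $\zeta$, correct to within $\zeta$.

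Take $\zeta=c/m$ and $\delta=\varepsilon\omega\lambda^n$, and try every number of components up to $JK$. For each candidate and each labeling of its components, use linear programming to find a member of $\mathcal H$ within $\zeta$ of it, if one exists. With probability $1-\delta$, the most likely of these on $m$ fresh items has the required property. Taking $m=Cn^{2J}\log n$ gives risk at most $e^{3\varepsilon}R_H^*$, with sample size and time polynomial in $n$. We claim no efficient algorithm at the optimal sample size.

## A Proofs of Proposition 3.1 and Theorem 3.1

Write $\|\pi-\pi'\|_I$ for the $L^1$ distance between the laws of $X_I$ under $P_\pi$ and $P_{\pi'}$. Write $P_t$ and $\mathbb E_t$ for the law and expectation of type $t$. Put $\kappa=\sigma/(160\sqrt{3s_0})$.

### A.1 Technical Lemmas

The second inequality below is a version of one in [12].

**Lemma A.1.** *Let $d_i=\pi_i(x_i)-\pi'_i(x_i)$ for $i\in I$, and let $\chi=\exp(\mathbf i\sum_{i\in I}v_i\mathbb I\{X_i=x_i\})$. If $\|v\|_2\le1/2$ and $|\langle v,d\rangle|\le1$, then*

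$$|\langle v,d\rangle|\le2|\mathbb E_\pi\chi-\mathbb E_{\pi'}\chi|+5\sum_{i\in I}v_i^2|d_i|.\tag{5}$$

*Moreover, for all profiles $\pi,\pi'$,*

$$\|\pi-\pi'\|_I\ge\frac1{80}\min\Big\{1,\Big(\sum_{i\in I}\delta_i(\pi,\pi')^2\Big)^{1/2}\Big\}.\tag{6}$$

*Proof.* We have $\mathbb E_\pi\chi=\prod_ig_i(\pi_i(x_i))$, where $g_i(p)=1+p(e^{\mathbf iv_i}-1)$. For $p\in[0,1]$,

$$|g_i(p)-1|\le|v_i|\le\tfrac12,\qquad|g_i(p)|^2\ge1-v_i^2/4,\qquad|(\log g_i)'(p)-\mathbf iv_i|\le3v_i^2.$$

Hence $|\mathbb E_{\pi'}\chi|^2\ge15/16$ and $\mathbb E_\pi\chi/\mathbb E_{\pi'}\chi=e^{\mathbf iL+z}$, where $L=\langle v,d\rangle$ and $|z|\le3\sum_iv_i^2|d_i|\le3/4$. Now (5) follows from

$$|e^{\mathbf iL+z}-1|\ge|e^{\mathbf iL}-1|-|e^z-1|\ge0.95|L|-1.5|z|.$$

For (6), choose $x$ with $|d_i|=\delta_i$, and suppose $D=\|d\|_2>0$. Take $v=d/(10D(1+D))$. Then $L=D/(10(1+D))$ and $\sum_iv_i^2|d_i|\le L/10$. By (5), $\|\pi-\pi'\|_I\ge L/4$. ∎

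**Lemma A.2.**

(a) *If a family of intervals has at most $M$ pairwise disjoint members, then some set of at most $M$ workers meets all its members.*

(b) *Given at most $N$ families, each consisting of $N$ disjoint intervals, one can choose disjoint intervals, one from each family.*

(c) *If $\pi\in\Theta_a$ and $\pi'\in\Theta_b$ with $a\ne b$, then $\|\pi-\pi'\|_I\ge2\kappa$ on $3s_0$ disjoint intervals.*

*Proof.* For (a), repeatedly select an interval with the smallest right endpoint and delete all intervals containing that endpoint. The selected intervals are disjoint, and their endpoints meet the whole family.

For (b), do the same on the union of the families, and also delete the family of each selected interval. Every other family loses at most one interval per step.

For (c), scan the workers from the left, and close an interval as soon as its sum of $\delta_i^2$ reaches $\sigma^2/(3s_0)$. If fewer than $3s_0$ intervals were closed, deleting their right endpoints would leave a total below $\sigma^2$, contrary to (1). Now apply (6). ∎

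### A.2 Matching Two Crowds

Let $H,H'\in\mathcal H$. Regard their at most $N$ types as distinct, even when profiles coincide. For any families $\Phi_I$ as in (2), define

$$e_I(t,t')=\sup_{\phi\in\Phi_I}|\mathbb E_t\phi-\mathbb E_{t'}\phi|,\qquad\eta=\sup_{\phi\in\Phi^*}|\mathbb E_q\phi-\mathbb E_{q'}\phi|.$$

**Lemma A.3.** *Suppose that any two types with different labels satisfy $e_I>\kappa$ on $s_0$ disjoint intervals. There is a constant $c_0>0$ such that the following holds whenever $0<\rho\le\kappa$ and $\eta\le c_0\rho^{2J-1}$. There are a set $S$ of at most $s_0$ workers and a partition of the types into groups such that:*

(a) *types in the same group have the same label;*

(b) *types in the same group satisfy $e_I\le\rho$ on every interval avoiding $S$;*

(c) *for every group $G$ and every $z\in[K]^S$, the sums*

$$W_G(z)=\sum_{t\in G\cap H}w_tP_t(X_S=z),\qquad W'_G(z)=\sum_{t\in G\cap H'}w'_tP_t(X_S=z)$$

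*are positive, and their ratio lies in $[e^{-\varepsilon},e^\varepsilon]$.*

*Proof. Step 1: choosing a scale.* Let $\beta=\varepsilon/(16N)$ and $\rho_k=\rho\beta^{N^2-k}$ for $0\le k\le N^2$. Call a pair of types *near at level $k$* if it has at most $M_k$ disjoint intervals with $e_I>\rho_k$.

The set of near pairs increases with $k$, and there are fewer than $N^2$ pairs. So for some $k<N^2$, this set is the same at levels $k$ and $k+1$. Fix this $k$, and call the other pairs *far*.

By Lemma A.2(a), there is a set $S$ with $|S|\le N^2M_k$ such that every near pair has $e_I\le\rho_k$ on all intervals avoiding $S$. A far pair has more than $M_{k+1}\ge|S|+N$ disjoint intervals with $e_I>\rho_{k+1}$, so at least $N$ of them avoid $S$. Since $s_0>M_{k+1}$, a pair with different labels is far and has $N$ disjoint intervals avoiding $S$ with $e_I>\kappa$.

Because $2\rho_k<\rho_{k+1}$, the triangle inequality for $e_I$ shows that nearness is transitive. Take its equivalence classes as the groups. This proves (a) and (b).

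*Step 2: isolating a group.* Fix a group $G$ and $t_0\in G$. By Lemma A.2(b), we can choose disjoint intervals $I_t$ avoiding $S$, and functions $\phi_t\in\Phi_{I_t}$, one for each $t\notin G$, such that

$$|\mathbb E_{t_0}\phi_t-\mathbb E_t\phi_t|>\begin{cases}\rho_{k+1},&y_t=y_{t_0},\\ \kappa,&y_t\ne y_{t_0}.\end{cases}$$

Define

$$g=\mathbb I\{X_S=z\}\prod_{t\notin G}\frac{\phi_t-\mathbb E_t\phi_t}{\mathbb E_{t_0}\phi_t-\mathbb E_t\phi_t}.$$

Under every type, the factors of $g$ are independent. Hence $\mathbb E_tg=0$ for $t\notin G$. For $t\in G$, each fraction has expectation within $\rho_k/\rho_{k+1}=\beta$ of one, so

$$|\mathbb E_tg-P_t(X_S=z)|\le2N\beta\,P_t(X_S=z).$$

At most $2J-1$ types outside $G$ share its label. Expanding the product therefore expresses $g$ as a linear combination of members of $\Phi^*$, with absolute coefficients summing to at most $(2/\kappa)^N\rho_0^{-(2J-1)}$. Consequently,

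$$|W_G(z)-W'_G(z)|\le\frac\varepsilon8\big(W_G(z)+W'_G(z)\big)+(2/\kappa)^N\rho_0^{-(2J-1)}\eta.$$

We have $W_G(z)+W'_G(z)\ge\omega\lambda^{s_0}$ and $\rho_0=\rho\beta^{N^2}$. For small enough $c_0$, the right side is at most $(\varepsilon/4)(W_G(z)+W'_G(z))$. This gives (c). ∎

### A.3 Completing the Proofs

*Proof of Proposition 3.1.* Let $\Phi_I$ contain all functions of $X_I$ bounded by one. Then $e_I(t,t')=\|\pi^t-\pi^{t'}\|_I$ and $\eta\le\|q-q'\|_1$. By Lemma A.2(c), Lemma A.3 applies whenever

$$\|q-q'\|_1\le c_0\rho^{2J-1},\qquad0<\rho\le\kappa.\tag{7}$$

The complement of $S$ is a union of at most $s_0+1$ intervals. By (6), types in the same group satisfy

$$\sum_{i\notin S}\delta_i(\pi^t,\pi^{t'})^2\le C\rho^2.\tag{8}$$

Put $L_{tt'}(x)=\log(P_t(x_{S^c})/P_{t'}(x_{S^c}))$. Then $|L_{tt'}(x)|\le\sum_{i\notin S}\delta_i/\lambda\le C\sqrt n\rho$.

By Lemma A.3(c) with $z=x_S$, the contributions of each group to $f_a(x)$ and $f'_a(x)$ agree within a factor $e^{\varepsilon+C\sqrt n\rho}$. Sum over the groups and take the infimum over $\rho$ in (7). ∎

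*Proof of Theorem 3.1. Step 1: comparing errors.* Assume (7), and let $t,t'$ belong to one group. Under $P_t$, the variable $L_{tt'}$ is a sum of independent terms bounded by $\delta_i/\lambda$. Its mean is a Kullback-Leibler divergence, at most $K\sum_{i\notin S}\delta_i^2/\lambda$. By (8) and Hoeffding's inequality,

$$P_t(L_{tt'}>\tau)\le e^{-u},\qquad\tau=C\rho\sqrt u,\quad u\ge1.$$

Outside a set of $P_t$-probability at most $Ne^{-u}$, we therefore have $P_t(x_{S^c})\le e^\tau\min_{t'\in G}P_{t'}(x_{S^c})$. Multiply by $w_tP_t(x_S)$, sum over $t\in G\cap H$, and use Lemma A.3(c). Summing over groups and over the patterns on which a rule $\psi$ errs gives

$$R_H(\psi)\le e^{\varepsilon+\tau}R_{H'}(\psi)+Ne^{-u}.$$

The same holds with $H$ and $H'$ exchanged. For the Bayes rule $\psi'$ of $H'$, the two inequalities give $R_H(\psi')\le e^{2\varepsilon+2\tau}(R^*_H+2Ne^{-u})$. Choosing $u=\log(2N/(\varepsilon R_H^*))$ yields

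$$R_H(\psi')\le R_H^*\exp\big(3\varepsilon+C\rho\sqrt{\Lambda_H}\big).\tag{9}$$

*Step 2: accuracy of the fitted distribution.* A crowd in $\mathcal H$ has $O(n)$ parameters, all at least $\min(\lambda,\omega)$. So $\mathcal H$ contains a net of size $e^{Cn\log m}$ that approximates every $\log q'$ uniformly to within $1/m$. For a fixed $q'$, Markov's inequality applied to the square root of the likelihood ratio gives

$$\mathbb P\Big\{\prod_j\frac{q'(X^{(j)})}{q(X^{(j)})}\ge e^{-n-1}\Big\}\le e^{(n+1)/2}\Big(\sum_x\sqrt{qq'}\Big)^m\le e^{(n+1)/2-m\|q-q'\|_1^2/8}.$$

A union bound over the net shows that

$$\|\hat q-q\|_1\le C\sqrt{n\log m/m}\tag{10}$$

except with probability $\varepsilon\omega\lambda^n\le\varepsilon R_H^*$.

On this event, (7) holds with $H'=\hat H$ and $\rho=C(n\log m/m)^{1/(4J-2)}$, because $m\ge Cn\log n$. Apply (9) there, and bound the error by one elsewhere. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

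## B Proof of Theorem 3.2

We may assume $\varepsilon\le1/2$. Let $r<\kappa/4$ be a small constant to be chosen below, and set $\eta_0=c_0r^{2J-1}$. By (10), $H\in\mathcal H_0$ except with probability $\varepsilon R_H^*$. Condition on a first half of the sample for which this holds. Fix $x$, write $H'=H_x$, and put

$$D_x=\max_a|\log(f'_a(x)/f_a(x))|.$$

*Step 1: the functions in (3) separate the classes.* Apply Lemma A.3, with all bounded functions and $\rho=r$, to the pairs $(H,\hat H)$ and $(H',\hat H)$. Each resulting group contains a type of $\hat H$. We obtain a set $S_1$ with $|S_1|\le2s_0$ and, for every type $t$ of $H$ or $H'$, a profile $\mu^t$ of $\hat H$ such that

$$\|\pi^t-\mu^t\|_I\le r\qquad\text{on every interval avoiding }S_1.\tag{11}$$

From now on, $e_I$ and $\eta$ refer to the families (3) and to the pair $(H,H')$. The sign function of $(\mu^t,\mu^{t'})$ attains the $L^1$ distance between these two profiles. Hence

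$$e_I(t,t')\ge\|\pi^t-\pi^{t'}\|_I-4r\qquad\text{on every interval avoiding }S_1.\tag{12}$$

For types with different labels, at least $s_0$ of the intervals in Lemma A.2(c) avoid $S_1$, and on them $e_I>\kappa$. This verifies the hypothesis of Lemma A.3.

*Step 2: they control the likelihood at $x$.* We claim that

$$\eta\le c_0\rho^{2J-1}\text{ and }0<\rho\le r\quad\Longrightarrow\quad D_x\le2\varepsilon+C\sqrt n\rho.\tag{13}$$

Take $S$ and the groups from Lemma A.3, and let $t,t'$ lie in one group. Write $p_i=\pi_i^t(x_i)$, $p_i'=\pi_i^{t'}(x_i)$ and $\bar p_i=\mu_i^t(x_i)$. Set

$$v_i=\frac{\lambda}{2\sqrt n\,\bar p_i}\in\Big[\frac\lambda{2\sqrt n},\frac1{2\sqrt n}\Big].$$

If $i\in S_1\setminus S$, the exponential function in (3) on the interval $\{i\}$ gives $|p_i-p'_i|\,|e^{\mathbf iv_i}-1|\le\rho$. Thus $|\log(p_i/p'_i)|\le C\sqrt n\rho$.

The workers outside $S\cup S_1$ form at most $3s_0+1$ intervals. On each such interval $I$, (11) and (12) show that $\pi^t$ and $\pi^{t'}$ are both within $6r<1/80$ of $\mu^t$. By (6), the restrictions to $I$ satisfy $\|p-\bar p\|_2\le480r$ and $\|p'-\bar p\|_2\le480r$. A Taylor expansion at $\bar p$, followed by (5), gives for small $r$

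$$\Big|\sum_{i\in I}\log\frac{p_i}{p'_i}\Big|\le\frac{2\sqrt n}\lambda|\langle v,p-p'\rangle|+Cr^2\le\frac{2\sqrt n}\lambda\Big(2\rho+\frac{5\|p-p'\|_1}{4n}\Big)+Cr^2\le C\sqrt n\rho+Cr.$$

These constants do not depend on $r$. Choose $r$ so that the terms $Cr$, summed over the intervals, total at most $\varepsilon$. Then $|L_{tt'}(x)|\le\varepsilon+C\sqrt n\rho$ within each group, and Lemma A.3(c) proves (13).

*Step 3: integrating the error.* Since $H\in\mathcal H_0$, the definition of $H_x$ gives

$$\eta\le2\max_{\phi\in\Phi^*}|\hat{\mathbb E}\phi-\mathbb E_q\phi|+1/m.$$

The family $\Phi^*$ has at most $n^C$ members and does not depend on the second half of the sample. By Hoeffding's inequality, there is a random variable $V\ge0$ with $\mathbb P(V>u)\le e^{-u}$ such that $\eta\le C\sqrt{(\log n+V)/m}$.

Let $\alpha=1/(4J-2)$, so that $\sqrt n\,m^{-\alpha}=U^{1-\alpha}$. If $V\le cm$, then (13) applies with $\rho=C((\log n+V)/m)^\alpha$. By Young's inequality,

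$$2D_x\le4\varepsilon+CU^{1-\alpha}(\log n)^\alpha+CU+\varepsilon V.$$

In all cases $D_x\le Cn$. Therefore

$$\mathbb Ee^{2D_x}\le\frac{\exp\big(4\varepsilon+CU^{1-\alpha}(\log n)^\alpha+CU\big)}{1-\varepsilon}+e^{Cn-cm},\tag{14}$$

and the last term is at most $\varepsilon$ under our assumption on $m$.

Let $a$ be the Bayes decision of $H$ at $x$, and let $b=\tilde\psi(x)$. If $b\ne a$, then $f_a(x)\le e^{2D_x}f_b(x)$ and $f_b(x)\le q(x)-f_a(x)$. Whether or not $b=a$, it follows that

$$q(x)-f_b(x)\le e^{2D_x}\big(q(x)-f_a(x)\big).$$

Take expectations, use (14), and sum over $x$. Add $\varepsilon R_H^*$ for the event $H\notin\mathcal H_0$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎

## C Proof of Theorem 3.3

Let $P_p$ be the law under which each worker answers $1$ with probability $p$. Take $0<u\le\sqrt n$ and $h=u/n$.

In both crowds $H$ and $H'$, class $2$ has the single type $P_{1/4}$ with weight $1/2$. Class $1$ has the types

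$$P_{3/4+kh}\quad\text{with weights}\quad2^{1-2J}\binom{2J-1}k,\qquad0\le k\le2J-1,$$

where $H$ uses the even $k$ and $H'$ uses the odd $k$. Both crowds lie in $\mathcal H$ for large $n$.

*Step 1: the crowds are hard to distinguish.* Put $a_l=2^{1-2J}\sum_k(-1)^k\binom{2J-1}kk^l$. Then $a_l=0$ for $l<2J-1$, and $|a_l|\le(2J)^l$. We use $f_1\ge2^{1-2J}P_{3/4}$ and expand in the orthonormal product basis of $P_{3/4}$. The Kullback-Leibler divergence of $(y,X)$ under $H'$ from its law under $H$ is at most

$$\sum_x\frac{(f_1'-f_1)^2}{f_1}\le2^{2J-1}\sum_{l\ge2J-1}\binom nl\Big(\frac{16h^2}3\Big)^la_l^2\le C\Big(\frac{u^2}n\Big)^{2J-1}.\tag{15}$$

*Step 2: no rule suits both crowds.* Let $B_p(k)$ be the probability of exactly $k$ answers equal to $1$ under $P_p$. Put $k_0=\lceil n/2\rceil$ and $B=B_{1/4}(k_0)$, so that $B\le B_{3/4}(k_0)\le3B$. For large $n$ and $k_0\le k\le0.6n$,

$$\frac15\le\frac{B_{1/4}(k+1)}{B_{1/4}(k)}\le\frac13,\qquad\frac95\le\frac{B_{3/4}(k+1)}{B_{3/4}(k)}\le3.$$

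The bound $1/3$ holds for all $k\ge k_0$, and the bound $9/5$ holds for all $k\le0.6n$. For $k\le0.6n$, we also have

$$\frac{B_{3/4+h}(k)}{B_{3/4}(k)}=(1+4h/3)^k(1-4h)^{n-k}\le e^{-0.8u}.$$

Consider the rules that threshold the number of ones at $k_0$ and at $k_0+d$, where $d=\lfloor u/3\rfloor$. By stochastic monotonicity of the binomial law and geometric summation of its tails,

$$R^*_H\le CB,\qquad R^*_{H'}\le CB\big(3^{-d}+3^de^{-0.8u}\big)\le CBe^{-u/3}.$$

Let $d'=\lfloor u/10\rfloor$. Let $F$ be the event that $\hat\psi$ assigns class $1$ to at least half of the patterns with $k_0+d'$ ones. Then

$$\text{on }F:\quad R_{H'}(\hat\psi)\ge cB5^{-d'}\ge ce^{u/20}R^*_{H'},$$

$$\text{on }F^c:\quad R_H(\hat\psi)\ge cB(9/5)^{d'}\ge ce^{u/20}R^*_H.$$

*Step 3: testing.* The Bretagnolle-Huber inequality [15, Lemma 2.6] states that $P(F)+Q(F^c)\ge\frac12e^{-D(P\|Q)}$. Applying it to the labeled samples and using (15), we obtain

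$$\sup_{H\in\mathcal H}\frac{\mathbb ER_H(\hat\psi)}{R_H^*}\ge c\exp\Big(\frac u{20}-Cm\Big(\frac{u^2}n\Big)^{2J-1}\Big)=c\exp\Big(\frac u{20}-Cu\Big(\frac uU\Big)^{4J-3}\Big).$$

Since $m\ge n$ implies $U\le\sqrt n$, we may take $u$ to be a small constant multiple of $U$. ∎

## D Proofs of Theorem 4.1, Theorem 4.2 and Theorem 4.3

*Proof of Theorem 4.1.* Under the six types, the vector of the three group averages has mean within $O(n^{-1/2})$ of a permutation of $\pm(1/2,-1/4,-1/4)$. These six points are distinct, so Hoeffding's inequality gives $R_H^*\le e^{-cn}$.

A constant rule has error $1/2$, so assume $\sum_{i\ge1}b_i^2=1$. Let $Y=y\sum_{i\ge1}b_iX_i$. Its means on the three subjects sum to $6\sigma\sum_{i\ge1}b_i/\sqrt n\le6\sigma$. On some subject, therefore, $\mathbb EY\le2\sigma$.

On that subject, $Y-\mathbb EY$ has variance at least $1/2$ and bounded fourth moment. Hölder's inequality bounds $\mathbb E(\mathbb EY-Y)_+=\frac12\mathbb E|Y-\mathbb EY|$ below by an absolute constant. The Paley-Zygmund inequality then gives $\mathbb P(Y<0)\ge c$ for small $\sigma$. For a label with $yb_0\le0$, the rule errs whenever $Y<0$. This label and subject have probability $1/6$. ∎

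*Proof of Theorem 4.2.* Define

$$Z_\psi=\ell(\psi,X)-\frac1n\sum_i\mathbb I\{X_i\ne y\},\qquad z(\psi)=\mathbb EZ_\psi,\qquad s(\psi)=\frac1n\sum_i\mathbb P\{\psi(X_{-i})\ne\psi(X)\}.$$

The subtracted term does not depend on $\psi$, so $\check\psi$ minimizes the sample mean $\bar Z_\psi$. By conditional independence,

$$z(\psi)=\frac1n\sum_i\mathbb E\big[\pi_i(y)-\pi_i(\psi(X_{-i}))\big]+2s(\psi).$$

Replacing $\psi(X_{-i})$ by $\psi(X)$ changes the first term by at most $s(\psi)$. After this replacement, that term lies between $\gamma R_H(\psi)$ and $R_H(\psi)$, by (4). Since $s\le R_H+R_H^-$,

$$\gamma R_H(\psi)+s(\psi)\le z(\psi)\le4\big(R_H(\psi)+R_H^-(\psi)\big).\tag{16}$$

Also $|Z_\psi|\le3$ and $\mathbb E|Z_\psi|\le R_H(\psi)+3s(\psi)$, so $\mathbb EZ_\psi^2\le9z(\psi)/\gamma$. With $\theta=\gamma/18$, the inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives $\mathbb Ee^{-\theta Z_\psi}\le e^{-\theta z(\psi)/2}$. Summing over $\Psi$,

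$$\mathbb E\exp\big(\theta m(z(\check\psi)/2-\bar Z_{\check\psi})\big)\le|\Psi|.$$

Jensen's inequality and $\mathbb E\bar Z_{\check\psi}\le\min_\psi z(\psi)$ yield

$$\mathbb Ez(\check\psi)\le2\min_{\psi\in\Psi} z(\psi)+\frac{36\log|\Psi|}{\gamma m}.$$

Now apply (16). ∎

*Proof of Theorem 4.3.* Choose $k$ with $2\gamma n\le k\le4\gamma n$ and $n-k$ even. Let the label be uniform and independent of the accuracies.

For $T\subseteq[k]$, define accuracies as follows. Workers in $T$ have accuracy $1$, and workers in $[k]\setminus T$ have accuracy $3/4$. Of the other $n-k$ workers, a fixed half are always right and the rest are always wrong. These accuracies satisfy (4).

Let $Q_T$ be the law of the correctness indicators of the first $k$ workers, and let $Q_{\rm wrong}$ be the point mass at all answers being wrong. Subtracting $3/4$ times the point mass at "right" in each coordinate of $Q_\emptyset$ and expanding gives

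$$\sum_{|T|\text{ even}}(3/4)^{|T|}Q_T=\sum_{|T|\text{ odd}}(3/4)^{|T|}Q_T+4^{-k}Q_{\rm wrong}.$$

After normalization, the left side defines a crowd $H$. The right side defines $H'$, with one change: on the last component we keep the answers and reverse the true label. That component then has margin $k/n$, so $H'$ also satisfies (4). Call its weight $w$.

The two crowds have the same distribution of answers. On the patterns produced by the last component, their labels are opposite. Hence every estimator that uses no labels satisfies

$$\mathbb ER_H(\hat\psi)+\mathbb ER_{H'}(\hat\psi)\ge w\qquad\text{for every }m.$$

Under $H$, at least two workers are always right, so $R_H^{*-}=0$. Under $H'$, every set $T$ is nonempty. The last component can therefore be recognized whenever the hidden worker is outside $[k]$. If the hidden worker is in $[k]$, following the normally correct half errs only on the last component. Thus $R_{H'}^{*-}\le wk/n\le4\gamma w$, and $A\ge1/(4\gamma)$. ∎
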